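# A Short Proof that Hyperspherical Separability Excludes Local Minima in Radial Basis Function Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*— Bianchini, Frasconi, and Gori showed that the quadratic cost of a radial basis function (RBF) network has no local minima when each output has its own hidden units and each class is separated from the other patterns by a hypersphere. Their proof uses six lemmas, an auxiliary theorem, and a block analysis of the Hessian. We prove the same theorem in a few lines by subtracting a multiple of the equation of the hypersphere from the activation of one hidden unit. The cost is differentiated only once, with respect to one output weight, and the only property of the exponential that is used is its strict monotonicity. We also show by example that the theorem cannot be extended to minima at infinite weights.**

***Keywords*— Error surfaces, local minima, radial basis functions, separable patterns.**

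## I. Introduction

A network trained by descent can stop at a local minimum of its cost, so it is useful to know which learning problems have none. For RBF networks, the basic result is Theorem 2 of Bianchini, Frasconi, and Gori [1]. It covers classes separated by hyperspheres, with any number of hidden units per class and with all centers, widths, biases, and output weights free to vary.

Their proof follows the treatment of linearly separable patterns by Gori and Tesi [2]. The gradient is put in matrix form, and a sign argument shows that it can vanish only where the hidden-to-output weights are zero. Those points are then excluded by partitioning the Hessian and applying Sylvester's theorem. Four of the six lemmas refer to [2] for their proofs.

Several later papers deal with related questions. Gori and Tsoi [3] relaxed conditions of this kind by means of a canonical form with positive weights. Nguyen and Hein [9] carried the sign argument to deep networks. Liang *et al.* [8, Theorem 2] showed that one hidden unit suffices for linearly separable data, assuming a smooth hinge loss and a twice differentiable activation with positive derivative. In [4,7], suboptimal minima are removed by adding a regularized exponential unit. Its output weight vanishes at a minimum, and the proofs conclude by Taylor expansions and tensor identities [7] or by a rank and analyticity argument [4]. We know of no earlier proof of the theorem of [1] that is as elementary as the one below.

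Two of our ingredients are borrowed. The first is the comparison of the signs of the errors with those of a separating function [1,2,10]. The second is that a point close to a local minimum, and of equal cost, is again a local minimum. Laurent and von Brecht use this for linear networks [5, Claim 1] and piecewise linear ones [6], and Kawaguchi and Kaelbling [4] apply it to a unit with zero output weight.

Our contribution is to apply both along one explicit curve in weight space, on which the response of a hidden unit to *every* pattern is monotone. If the output weight of the unit is nonzero, the cost is strictly monotone along the curve. If it is zero, the cost is constant, but its derivative with respect to that weight is strictly monotone. Neither can happen at a local minimum. No matrices, second derivatives, or derivatives with respect to hidden parameters are needed, and no earlier result is invoked.

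## II. The Learning Problem

The model is that of [1], in lighter notation.

*1) Network.* There are $n$ inputs and $C$ outputs. The hidden layer is split into nonempty sub-layers $H_1,\dots,H_C$. On input $x\in R^n$, hidden unit $i$ and output unit $c$ have activations

$$a_i(x)=b_i+\frac{\|x-W_i\|^2}{\sigma_i^2},\qquad z_c(x)=\beta_c+\sum_{i\in H_c}v_i\,g(a_i(x)),\tag{1}$$

where $g(a)=e^{-a}$. Output $c$ equals $f(z_c(x))$, where $f(z)=1/(1+e^{-z})$. The weight space $\Omega$ consists of all real vectors $\theta=(W_i,\sigma_i,b_i,v_i,\beta_c)_{i,c}$ with every $\sigma_i\ne0$.

*2) Learning Environment.* There are $T\ge1$ patterns $X_1,\dots,X_T\in R^n$, not necessarily distinct. The targets are the asymptotic values of $f$: we set $d_c(t)=1$ if pattern $t$ is in class $c$, and $d_c(t)=0$ otherwise. Negative examples, which lie in no class, are allowed.

*3) Cost Index.* The cost is

$$E_T(\theta)=\frac12\sum_{t=1}^T\sum_{c=1}^C\big[d_c(t)-f(z_c(X_t))\big]^2.\tag{2}$$

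A *local minimum* is a point of $\Omega$ that minimizes $E_T$, strictly or not, on some open neighborhood of itself.

The slope of the $(t,c)$ term of (2), as a function of $z_c(X_t)$, is the *delta*

$$y_c(t)=\big[f(z_c(X_t))-d_c(t)\big]f'(z_c(X_t)).$$

Since $0<f<1$ and $f'>0$, we always have

$$y_c(t)<0\ \text{ for $t$ in class $c$},\qquad y_c(t)>0\ \text{ for all other $t$}.\tag{3}$$

The one component of the gradient that we need is

$$\frac{\partial E_T}{\partial v_i}=\sum_{t=1}^T y_c(t)\,g(a_i(X_t)),\qquad i\in H_c.\tag{4}$$

## III. Absence of Local Minima under Separation by Hyperspheres

The network and coding hypotheses of [1] are built into Section II, so its Theorem 2 reads as follows.

**Theorem 1** (Bianchini, Frasconi, and Gori). Suppose that for each class $c$ there are $M_c\in R^n$ and $r_c>0$ such that

$$\|X_t-M_c\|\le r_c\iff t\text{ is in class }c.\tag{5}$$

Then $E_T$ has no local minima.

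*Proof:* given in the Appendix. □

There is no exception for global minima. The cost is positive on $\Omega$, and its infimum, zero, is approached only asymptotically (Theorem 2(a) below).

The following remarks describe what else the proof yields. They use the notation of the Appendix.

*1) Other radial functions:* The proof holds word for word for any strictly decreasing $g$, even a discontinuous one. It therefore applies where the gradient and Hessian used in [1] do not exist.

*2) Bounded widths and quadrics:* Only small values of $s$ are used, so the widths may be confined to an open interval. The proof also covers activations $(x-W)'Q(x-W)+b$, with $Q$ ranging over the nonsingular symmetric matrices, and classes strictly separated by quadratic polynomials $q$. Indeed, the quadratic part of $a-sq$ stays nonsingular for small $s$, so the square can still be completed.

*3) Threshold costs:* Replace each term of (2) by a nonnegative differentiable function of $z_c(X_t)$ whose slope obeys (3) wherever the term is nonzero. This includes the LMS-threshold costs of [10]. Then every local minimum has zero cost. To see this, run the proof with a class $c$ that has a nonzero term. Each comparison holds weakly for all terms and strictly for that one.

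*4) Stationary points:* The indefiniteness of the Hessian found in [1, Lemma 6] is not needed, but it is easily recovered. Let $F(u,s)$ be the cost at $\theta_s$ with $v$ replaced by $u$, and put $K=\sum_t y_c(t)q(X_t)h_t(0)<0$. Then $F_s(v,0)=vK$, so $v=0$ at any stationary point. There $F_{ss}=0$ and $F_{us}=K$, so the Hessian of $F$ has determinant $-K^2<0$. Since $\nabla E_T=0$, the chain rule shows that the Hessian of $E_T$ is indefinite too.

*5) Infinite weights:* Theorem 1 applies to every point of $\Omega$, however saturated. Lemma 3 of [1] also discusses limits in which the deltas tend to zero while the cost does not. One might therefore read the theorem as saying that such a limit is never the bottom of a valley. Part (b) of the next result shows that this reading is false. Part (a) shows that the zero-cost solution assumed in [1] always exists as a limit. Neither part is used in proving Theorem 1.

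**Theorem 2.**

(a) Assume (5). From any point at which every sub-layer has a unit with $v_i>0$, there is a continuous path along which $E_T$ decreases strictly to $0$.

(b) There are a network, a learning environment satisfying (5), and a path $\theta(\lambda)$ along which all deltas tend to $0$ and $E_T\to1/2$ as $\lambda\to\infty$, with the following property. For all large $\lambda$, every continuous path from $\theta(\lambda)$ along which the cost does not increase remains in $\{E_T>1/2\}$.

*Proof:* given in the Appendix. □

## IV. Conclusions

The theorem of [1] holds because the activation of an RBF unit and the equation of a hypersphere are polynomials of the same form. A unit can therefore be deformed so that it responds more to every pattern of its class and less to every other pattern. This deformation and one first-order condition exclude all local minima. They do not guarantee that descent reaches zero cost, since valleys of positive cost may extend to infinity.

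## Appendix

**Theorem 1: Proof.**

Fix $\theta\in\Omega$, a class $c$, and one unit of $H_c$, with activation $a$, parameters $W,\sigma,b$, and output weight $v$. There are finitely many patterns, so by (5) we can choose $r$ slightly larger than $r_c$ such that

$$q(x)=r^2-\|x-M_c\|^2$$

is positive on the patterns of class $c$ and negative on all the others.

Replace $a$ by $a-sq$. For $s>-1/\sigma^2$, completing the square shows that this is again an activation of the form (1), with parameters

$$\sigma_s=\frac{\sigma}{\sqrt{1+s\sigma^2}},\qquad W_s=\frac{W+s\sigma^2M_c}{1+s\sigma^2},\qquad b_s=b-sr^2+\frac{s\|W-M_c\|^2}{1+s\sigma^2}.$$

Keeping all other weights fixed gives a continuous curve $\theta_s$ in $\Omega$ with $\theta_0=\theta$. The response of the unit to pattern $t$ is $h_t(s)=g\big(a(X_t)-sq(X_t)\big)$. Since $g$ is strictly decreasing,

$$h_t\text{ is strictly increasing for $t$ in class $c$, and strictly decreasing for all other $t$.}\tag{6}$$

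Along the curve, $z_c(X_t)$ changes by $v\,[h_t(s)-h_t(0)]$, and the other outputs do not change.

Suppose that $\theta$ minimizes $E_T$ on an open neighborhood $U$. Then $\theta_s\in U$ for all small $|s|$.

- If $v\ne0$, take a small $s$ with the sign of $v$. By (6), $z_c(X_t)$ rises for every pattern with target $1$ and falls for every pattern with target $0$. Hence $E_T(\theta_s)<E_T(\theta)$, a contradiction.

- If $v=0$, no output changes. So for small $|s|$ the point $\theta_s$ also minimizes $E_T$ on $U$, and it has the same deltas as $\theta$. By (4),
$$\sum_{t=1}^T y_c(t)\,h_t(s)=0\qquad\text{for all small }|s|.$$
By (3) and (6), every summand is strictly decreasing in $s$, a contradiction. □

**Theorem 2: Proof.**

(a) In each sub-layer $H_c$, deform a unit with $v>0$ as above, now for all $s\ge0$. At the same time replace $\beta_c$ by $\beta_c-\kappa s$, where $\kappa>0$ satisfies $2\kappa\le v\,q(X_t)h_t(0)$ for all $t$ in class $c$. Then

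$$\frac{d}{ds}z_c(X_t)=v\,q(X_t)\,h_t(0)\,e^{sq(X_t)}-\kappa.$$

This is at least $\kappa$ on class $c$ and at most $-\kappa$ on the other patterns. Every term of (2) therefore decreases strictly to $0$.

(b) Take two inputs, one hidden unit, and one output. The class consists of one copy of $A=(-2,0)$ and four copies of $B=(1,0)$. The negative examples are four copies of each of $N_\pm=(0,\pm2)$. Condition (5) holds with center $(-1/2,0)$ and radius $2$. We claim that

$$E_T>1\ \text{ when }v=0,\qquad E_T>\tfrac12\ \text{ when }v<0.\tag{7}$$

If $v=0$, the output is a constant $p$, and $E_T=\frac12[5(1-p)^2+8p^2]\ge20/13$.

Now suppose that $v<0$ and $E_T\le1/2$. All terms of (2) are positive, and $B$ and $N_\pm$ each occur four times, so their errors are less than $1/2$ in absolute value. Thus $z(B)>0>z(N_\pm)$. In particular $\beta>z(B)>0$, and we can write

$$z=\beta(1-e^{\psi}),\qquad \psi(x)=\log(|v|/\beta)-a(x),$$

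with $\psi(N_\pm)>0$. Since $\psi(x)+\|x\|^2/\sigma^2$ is affine,

$$\psi(A)+2\psi(B)=\tfrac32\big[\psi(N_+)+\psi(N_-)\big]+6/\sigma^2>0.$$

Because $z\le-\beta\psi$, this gives $z(A)<-2\zeta$, where $\zeta=z(B)$. Hence

$$f(z(A))<\frac1{1+e^{2\zeta}}\le\frac{2}{(1+e^{\zeta})^2}=2[1-f(\zeta)]^2.$$

Keeping only the terms of $A$ and $B$ in (2), we obtain

$$E_T\ge\tfrac12-f(z(A))+2[1-f(\zeta)]^2>\tfrac12 .$$

This contradiction proves (7).

Define $\theta(\lambda)$ by $W=A$, $\sigma=1$, $b=0$, $v=-\lambda$, and $\beta=\lambda e^{-17/2}$. The values of $a$ at $A$, $N_\pm$, and $B$ are $0$, $8$, and $9$. As $\lambda\to\infty$, it follows that $z(B)\to+\infty$, while $z(A)$ and $z(N_\pm)$ tend to $-\infty$. All deltas tend to $0$, only $A$ is misclassified, and $E_T\to1/2$.

Once $E_T(\theta(\lambda))<1$, the first inequality in (7) prevents a path of nonincreasing cost from reaching $v=0$. The second then keeps its cost above $1/2$.

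The use of negative examples is not essential. One can make $N_+$ and $N_-$ into two further classes, each with its own sub-layer. The added terms are positive, so (7) persists, and the construction in (a) drives them to zero along the path. □
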